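\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\title{The Vasc Inequality on a Single Sorted Cone\\ Is Complete for the Universal Theory of the Reals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that deciding the Vasc cyclic inequality on one sorted cone is
\(\forall\R\)-complete, when the input is the dimension \(n\) and the ordering
of the variables. Thus every polynomial inequality with integer coefficients
can be translated, in polynomial time, into the Vasc inequality under one
ordering. The construction also gives two unconditional results for all
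sufficiently large \(n\). On some cone the inequality is true but has no
coefficient, P\'olya multiplier or AM-GM overlay certificate, and no
monomial-weighted sum-of-squares certificate with a positive multiplier. On
another cone it is false, but every integer counterexample has at least
\(2^{n^{\Omega(1)}}\) digits. The same results hold for Shapiro's inequality.
The proofs use no machine computation.
\end{abstract}

\section{Setup}

We begin with the notation and the question, and then state the results and
describe how they are proved.

\subsection{Convention}

For \(n\ge3\) and \(x\in\R_{>0}^n\), with cyclic indices, put
\[
C_n(x)=\sum_{i=1}^n\frac{x_i-x_{i+1}}{x_{i+1}+x_{i+2}},
\qquad
\widetilde C_n(x)=\sum_{i=1}^n\Bigl(\frac{x_i}{x_{i+1}+x_{i+2}}-\frac12\Bigr).
\]
The Vasc inequality is \(C_n\ge0\), and Shapiro's is \(\widetilde C_n\ge0\).
A permutation \(\sigma\) of \(\{1,\ldots,n\}\) defines the \emph{sorted cone}
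\[
K_\sigma=\{x:\ x_{\sigma(1)}\ge\cdots\ge x_{\sigma(n)}>0\}.
\]
We call \(K_\sigma\) \emph{valid} if \(C_n\ge0\) on it. The gap coordinates
are given by \(x_{\sigma(j)}=y_j+\cdots+y_n\), and the \emph{gap domain} is
\(y_1,\ldots,y_{n-1}\ge0\), \(y_n>0\). With \(D_n=\prod_i(x_i+x_{i+1})\), let
\(R_\sigma(y)\) be the polynomial \(D_nC_n\) in these coordinates.

The class \(\forall\R\) consists of the problems that reduce, by
polynomial-time many-one reductions, to the truth of universal sentences over
the ordered field \(\R\). It contains coNP, and the complementary class is
\(\exists\R\); see \cite{SS}.

\subsection{Related Work}

Splitting the orthant into sorted cones is the first step of difference
substitution \cite{XY}. Guo, Qiu, Cao and Feng \cite{GQCF} proved the Vasc
inequality for \(n=9\) by certifying each of \(8!\) cones. Their three leaf
types are coefficient leaves, P\'olya multiplier leaves and AM-GM midpoint
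overlay leaves. Each is an identity
\begin{equation}\label{eq:cert}
G(y)R_\sigma(y)=\sum_j y^{\alpha_j}q_j(y)^2,\qquad q_j\in\R[y],
\end{equation}
with \(G=(y_1+\cdots+y_n)^k\). Xu and Yu \cite{XuYu} treated the \(10!\) cones
for \(n=11\), subdividing some of them. Guo, Qiu, Cao, Feng and Gao
\cite{GQCFG} independently proved that case with Gram matrices. Together with
the earlier results collected in \cite{GQCF}, this determines the dimensions
in which all cones are valid (Table~\ref{tab:status}).

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Domain & Status & Source\\
\midrule
orthant, \(n=3,4,5,7\) & true & see \cite{XY,GQCF}\\
orthant, \(n=9,11\) & true & \cite{GQCF,XuYu,GQCFG}\\
orthant, all other \(n\) & false & see \cite{GQCF}\\
\midrule
one cone, \(n\) and \(\sigma\) as input & \(\forall\R\)-complete & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{The Vasc inequality on the orthant and on a single cone.}
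\label{tab:status}
\end{table}

These results do not say which individual cones are valid in the other
dimensions. We ask how hard it is to recognize them, and whether the three
leaf types always suffice. We know of no earlier work on either question.

Bl\"aser, Dutta and Jindal \cite{BDJ} showed that nonnegativity of quartic,
and even biquadratic, forms is \(\forall\R\)-complete. There the input supplies
the coefficients. In our problem each dimension has a single function, and the
input supplies only a chain of weak inequalities.

Several ingredients come from elsewhere. Long alternating stretches underlie
the asymptotic constants found by Drinfeld \cite{Dr} for Shapiro's sum and by
Elbert \cite{El} for a sum equivalent to \(C_n+n\). Our splicing rule extends
the \(n\mapsto n+2\) identity recorded in \cite{GQCF}. Miltzow and Schmiermann
\cite{MS} simulate arithmetic by Taylor expansions at a small scale. The
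squaring chain in Lemma~\ref{lem:quartic} adapts \cite[Lemma~2.7]{SS}.
Obstructing sums of squares by lowest-order terms is the classical ``bad
point'' argument; see \cite{Re}.

\subsection{Statement}

\begin{theorem}\label{thm:main}
Given a permutation \(\sigma\) of \(\{1,\ldots,n\}\) as a list, deciding
whether \(K_\sigma\) is valid is \(\forall\R\)-complete. This remains true if
\(n\) is required to be odd, or to be even.
\end{theorem}

In particular, unless \(\mathrm{NP}=\mathrm{coNP}\), no certificate format
gives every valid cone a proof that can be checked in time polynomial in
\(n\). The next statement needs no complexity assumption.

\begin{theorem}\label{thm:uncond}
There is \(c>0\) such that the following hold for all sufficiently large \(n\).
\begin{enumerate}
\item[(a)] Some valid cone \(K_\sigma\subset\R^n\) admits no identity
\eqref{eq:cert} in which \(G\) is a polynomial positive on the gap domain.
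\item[(b)] Some cone \(K_\sigma\subset\R^n\) satisfies
\(-2^{-2^{n^c}}\le\inf_{K_\sigma}C_n<0\). Every integer counterexample in this
cone has \(\log_2(2\max_ix_i)\ge2^{n^c}/n\).
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:shapiro}
Theorems~\ref{thm:main} and~\ref{thm:uncond} also hold with
\(\widetilde C_n\) in place of \(C_n\).
\end{theorem}

\subsection{Proof Strategy}

We construct a cone on which \(C_n\) has a nonconstant zero. In some
directions from this zero the leading term of \(C_n\) is a prescribed quartic
form, and the cone is valid exactly when that form is nonnegative.

\textbf{Proof sketch.}
There are five stages. First, we allow variables to repeat, and use long
zigzags to approximate a three-variable function with either sign. Second, we
combine these functions so that five ordered variables must be either nearly
equal or nearly in a fixed geometric progression. Third, interactions between
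such progressions approximate any Taylor polynomial of degree five, and a
correction of the weights makes the approximation exact. Fourth, we replace
repeated variables by distinct ones, ordered so that breaking a tie cannot
create a counterexample. Fifth, we encode real equations in a quartic form.

\section{Reductions}

This section builds quartic forms from Vasc sums with repeated variables, and
then removes the repetitions. We write \(|\cdot|\) for the maximum norm and
\(\osc(x)=\log(\max x/\min x)\). Quotients and logarithms of vectors are taken
coordinatewise. The positive constants \(c\) and \(M\) may change from line to
line.

\subsection{Words, Springs and Triangles}

A \emph{word} is a cyclic sequence \(W=(\ell_1,\ldots,\ell_N)\) of letters from
a finite alphabet \(X\). For \(x\in\R_{>0}^X\), put
\(C_W(x)=C_N(x_{\ell_1},\ldots,x_{\ell_N})\). We often use the same symbol for
a letter and its value. The function \(C_W\) is invariant under scaling, and
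\(C_W\ge-N\).

Since \(C_W\) is a sum over consecutive triples, two operations are available.
If \(W\) and \(W'\) begin, after rotation, with the same two letters, their
concatenation satisfies \(C_{WW'}=C_W+C_{W'}\). We call this \emph{splicing};
it preserves all consecutive pairs and triples. Also, \emph{lengthening} a run
\(\ell\ell\) to \(\ell\ell\ell\) does not change \(C_W\).

Put \(\kappa(r)=r-1-\log r\ge0\) and \(h(u,v)=(u-v)/(u+v)\). With
\(b_i=x_i+x_{i+1}\), the \(i\)th summand of \(C_n\) is
\(b_i/b_{i+1}-1-h(x_{i+1},x_{i+2})\). Hence
\begin{equation}\label{eq:split}
C_n(x)=\sum_i\kappa(b_i/b_{i+1})-\sum_ih(x_i,x_{i+1}).
\end{equation}
The word \(uuvv\) gives the \emph{spring}
\[
S(u,v)=\frac{(u-v)^2}{2uv}=\cosh\log\frac uv-1.
\]
We also use the \emph{triangle}
\[
T(u,v,w)=h(u,v)+h(v,w)+h(w,u)=h(u,v)h(v,w)h(u,w).
\]
It changes sign under a transposition, and
\(|T|\le\min\{1,\osc(u,v,w)^2\}\).

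\begin{lemma}[Slow triangles]\label{lem:slow}
For each \(k\ge2\) there is a word \(W_k\) in \(u,v,w\) and \(3(k-1)\) new
letters such that the minimum of \(C_{W_k}\) over the new letters is
\(-T(u,v,w)+\Phi_k(u,v,w)\). Here \(\Phi_k\ge0\), and \(\Phi_k\to0\) with all
derivatives on compact sets. The minimizer is unique and analytic in
\((u,v,w)\). In suitable coordinates on the new letters, \(C_{W_k}\) is convex
with positive definite Hessian.
\end{lemma}

\begin{proof}
In the word \(uvw\), replace \(v\) by \(v\,z_1\,v\,z_2\cdots v\,z_{k-1}\,v\).
Do the same for \(u\) and \(w\), with separate new letters. The new terms in
the second sum of \eqref{eq:split} cancel in pairs, so that sum equals \(T\).
The first sum consists of three chains. With \(z_0=u\) and \(z_k=w\), the chain
at \(v\) is
\[
\sum_{j=1}^k\kappa\Bigl(\frac{v+z_{j-1}}{v+z_j}\Bigr).
\]
Its Hessian in the coordinates \(\log(v+z_j)\), \(0<j<k\), is positive
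definite. It is smallest when the numbers \(v+z_j\) form a geometric
progression, and then every \(z_j\) is positive. The minimum is
\(k\kappa(r^{1/k})\) with \(r=(v+u)/(v+w)\), which tends to zero as claimed.
\end{proof}

\subsection{Frames}

Every \(C_W\) vanishes at constant vectors. The next function has exactly one
further zero among ordered vectors, up to scaling.

\begin{lemma}[Two-state function]\label{lem:frame}
There are \(\lambda>0\) and \(\gamma>1\) such that, with
\(g=(1,\gamma,\ldots,\gamma^4)\), the function
\[
B(u)=\sum_{j=0}^2\bigl(\lambda S(u_j,u_{j+2})-T(u_{j+2},u_{j+1},u_j)\bigr)
\]
satisfies \(B(g)=0\) and
\(B(u)\ge c\min\{\osc(u)^2,\osc(u/g)^2\}\) for \(0<u_0\le\cdots\le u_4\).
\end{lemma}

\begin{proof}
Consider one summand. Let \(\alpha,\beta\ge0\) be its two logarithmic gaps,
and put \(m=(\alpha+\beta)/2\) and \(s=\tanh(m/2)\). The summand equals
\[
\Bigl(2\tanh\frac m2-\tanh\frac\alpha2-\tanh\frac\beta2\Bigr)
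+2(\lambda-\phi(s))\sinh^2m,
\qquad \phi(s)=\frac{s(1-s^2)^2}{4(1+s^2)}.
\]
By strict concavity, the first term is nonnegative and vanishes only for
\(\alpha=\beta\). Since
\[
\frac{\phi'(s)}{\phi(s)}=\frac{1-6s^2-3s^4}{s(1-s^4)},
\]
the function \(\phi\) has a unique maximum point \(s_*\in(0,1)\), and
\(\phi''(s_*)<0\). Take \(\lambda=\phi(s_*)\) and
\(\gamma=(1+s_*)/(1-s_*)\).

The summand is then nonnegative, and its only zeros are \((0,0)\) and
\((\log\gamma,\log\gamma)\). Near the first it is \(2\lambda m^2+O(m^3)\), and
at the second its Hessian is positive definite. It grows exponentially in
\(m\). Consecutive summands share a gap, so \(B\) vanishes only when all four
gaps equal \(0\) or all equal \(\log\gamma\). The bound follows by compactness.
\end{proof}

A \emph{frame} is a \(5\)-tuple of letters. Given a list of frames, let
\(\Omega\) be the set of points at which
\[
u_j\le v_{j+1}\qquad(0\le j\le3)
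\]
for all frames \(u,v\), including \(u=v\). Let \(\Omega^+\subset\Omega\) be the
set where every frame has \(u_4\ge\gamma u_0\). Let \(\Omega^-\subset\Omega\)
be the set where every frame has \(u_3\le\gamma u_1\). Then
\begin{equation}\label{eq:dich}
\Omega=\Omega^+\cup\Omega^-,
\end{equation}
because \(v_4<\gamma v_0\) for one frame gives
\(u_3\le v_4<\gamma v_0\le\gamma u_1\) for all frames.

The numbers \(\osc(u)\) and \(\osc(u/g)\) differ by at most \(4\log\gamma\).
The first is at least \(\log\gamma\) on \(\Omega^+\), and the second is at
least \(\log\gamma\) on \(\Omega^-\). Therefore
\begin{equation}\label{eq:B}
B(u)\ge c\osc(u/g)^2\ \text{ on }\Omega^+,
\qquad B(u)\ge c\osc(u)^2\ \text{ on }\Omega^-.
\end{equation}

\subsection{Gadgets and Links}

We will need many copies of each construction, centered at slightly different
rational points. The center is therefore treated as a parameter \(a\).
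A \emph{gadget} consists of the following data.
\begin{enumerate}
\item An alphabet \(X\), a list of frames, and distinguished letters
\(t_0,\ldots,t_r\) called \emph{terminals}. The other letters are \emph{inner}.
\item A point \(a^*\in\R_{>0}^X\) at which each terminal equals \(1\), and each
frame satisfies \(\gamma^{j-1/2}<u_j<\gamma^{j+1/2}\) for \(0\le j\le4\).
\item A finite sum \(E_a(x)=\sum_W\lambda_W(a)C_W(x)\), whose weights
\(\lambda_W\in\Q(a)\) are regular and positive at \(a^*\). Any two distinct
letters of one word must be joined by a spring in this sum, and the springs
must connect \(X\).
\end{enumerate}
Statements about a gadget refer to all \(a\) in a small enough neighborhood of
\(a^*\), with constants independent of \(a\). Such an \(a\) is interior to
\(\Omega^+\). Since every \(C_W\) is bounded below and the springs connect
\(X\), the function \(E_a\) is bounded below and grows at least exponentially
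in \(\osc(x)\).

We scale \(x\) so that \(x_{t_0}=a_{t_0}\), and write the other coordinates of
\(\log(x/a)\) as \((\delta,\eta)\). Here \(\delta\in\R^r\) belongs to the
terminals and \(\eta\) to the inner letters. Gadgets are added by identifying
terminals and keeping inner letters separate. A \emph{link} is a gadget with
two terminals.

Let \(\mathcal V\) be the space of functions
\[
V(\theta)=\frac{e^\theta P(e^\theta)}{\prod_{j=-4}^4(e^\theta+\gamma^j)},
\qquad P\text{ a real polynomial},\ \deg P\le7.
\]
Every polynomial of degree at most seven is the Taylor polynomial at \(0\) of
some \(V\in\mathcal V\). Put \(\rho=\frac14\log\gamma\) and
\(I=[-\rho,\rho]\). Let \(m(V)\) be the minimum of \(V\) on
\(\rho/2\le|\theta|\le2\log\gamma\).

\begin{lemma}[Approximate links]\label{lem:approx}
For \(V\in\mathcal V\) and \(\eps>0\) there is a link with these properties.
\begin{enumerate}
\item[(i)] \(E_a\ge c\osc(x)^2\) on \(\Omega^-\).
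\item[(ii)] There is a map \(\eta_a(\delta)\), analytic in \(a\) and
\(\delta\in I\), with \(\eta_a(0)=0\), such that the \emph{potential}
\(U_a(\delta)=E_a(\delta,\eta_a(\delta))\) satisfies
\[
E_a\ge U_a(\delta)+c|\eta-\eta_a(\delta)|^2
\qquad\text{on }\Omega^+\cap\{\delta\in I\}.
\]
The Taylor coefficients of \(U_a\) at \(0\) lie in \(\Q(a)\) and are regular
at \(a^*\).
\item[(iii)] \(\|U_a-V\|_{C^6(I)}<\eps\), and \(E_a\ge m(V)-\eps\) on
\(\Omega^+\cap\{\delta\notin I\}\).
\end{enumerate}
\end{lemma}

\begin{proof}
Take two disjoint frames \(u,v\), with \(t_1=u_0\) and \(t_0=v_0\). Put
\(\theta=\log(u_0/v_0)\), and let \(w\) denote logarithmic coordinates for the
inner letters.

Consider an analytic function \(F(\theta,w)\) on
\(\Omega^+\cap\{|\theta|\le2\rho\}\). We say that \(F\) has a \emph{firm
minimum} along a continuous curve \(w(\theta)\), interior to \(\Omega^+\), if
two conditions hold. Its Hessian in \(w\) is positive definite along the
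curve, and \(F(\theta,w)-F(\theta,w(\theta))\) has a positive lower bound
outside every tube around the curve.

Firm minima are stable in the following sense. Let analytic functions \(G_k\)
tend to zero with all derivatives on compact sets. Assume either that
\(\inf G_k\to0\), or that \(F+G_k\to\infty\) as \(|w|\to\infty\) uniformly in
\(k\). Then \(F+G_k\) has a firm minimum for large \(k\), and its minimizing
curve and minimum value converge with all derivatives. Indeed, on a fixed thin
tube \(F+G_k\) is uniformly convex in \(w\) and has a critical curve by the
implicit function theorem. Outside the tube it is larger by a fixed amount.

\emph{Step 1: springs and triangles.}
At \(u=tg\), \(v=g\), where \(t=e^\theta\), the triangle \(T(u_2,u_1,u_0)\) is
a positive constant. Up to signs and additive constants, the triangles
\(T(u_j,u_0,v_0)\) and \(T(v_j,v_0,u_0)\), \(1\le j\le4\), become
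\[
h(t,\gamma^j)-h(t,1)=\frac{2(1-\gamma^j)t}{(t+\gamma^j)(t+1)},
\qquad 0<|j|\le4.
\]
These eight functions form a basis of \(\mathcal V\). Hence some real
combination \(A(u,v)\) of triangles satisfies \(A(e^\theta g,g)=V(\theta)\).
Set
\[
J=K\bigl(B(u)+B(v)\bigr)+A(u,v).
\]
By \eqref{eq:B} and stability, \(B(u)+B(v)+\tau A\) has a firm minimum for
small \(|\tau|\). Its minimum value is analytic in \((\theta,\tau)\) and equals
\(\tau V(\theta)+O(\tau^2)\). So \(J\) has a firm minimum for large \(K\), and
its minimum value tends to \(V\) with all derivatives.

On \(\Omega^+\), the inequality \(J\le m(V)\) forces \(\osc(u/g)\) and
\(\osc(v/g)\) to be \(O(K^{-1/2})\). Then \(u_0\le v_1\) and \(v_0\le u_1\)
give \(|\theta|\le2\log\gamma\), and \(J\ge A=V(\theta)+O(K^{-1/2})\).
On \(\Omega^-\), the ranges of the two frames overlap, so
\(\osc(u,v)\le\osc(u)+\osc(v)\). Thus \eqref{eq:B} gives
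\(J\ge\osc(u,v)^2\) there for large \(K\).

Fix a large \(K\). Increase the spring coefficients of \(J\) slightly to
rational numbers, and move its triangle coefficients slightly to rational
numbers. The new \(J\) still has a firm minimum, with value close to \(V\), and
\begin{equation}\label{eq:J}
J\ge0\ \text{ on }\Omega^-,\qquad
J\ge m(V)-\eps\ \text{ on }\Omega^+\cap\{|\theta|\ge\rho/2\}.
\end{equation}

\emph{Step 2: words.}
By antisymmetry, each nonzero triangle term of \(J\) can be written as
\(-\mu T\) with \(\mu>0\). Replace it by \(\mu C_{W_k}\) from
Lemma~\ref{lem:slow}, with its own new letters. The result \(E^0\) is a
positive rational combination of words, and \(E^0\ge J\).

Minimizing \(E^0\) over the new letters gives \(J\) plus a nonnegative
function that tends to zero with all derivatives on compact sets. For large
\(k\), this partial minimum has a firm minimum. The convexity in
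Lemma~\ref{lem:slow} then shows that \(E^0\) has a firm minimum with the same
value; its Hessian is positive definite by the Schur complement criterion.

Fix such a \(k\), and add a spring of small rational weight \(\beta>0\) between
every two letters. The resulting function \(E^1\) has a firm minimum. By our
choices, its minimum value is as close to \(V\) in \(C^7[-2\rho,2\rho]\) as we
wish. Let \(a^*\) be its minimizer with \(u_0=v_0=1\). Both frames of \(a^*\)
are close to \(g\).

\emph{Step 3: moving the center.}
Give \(v_1\) the parent \(v_0\). Give every other inner letter \(\ell\) a
parent in \(\{v_0,v_1\}\) whose value at \(a^*\) differs from \(a^*_\ell\). Put
\[
E_a=E^1+\sum_{\ell\text{ inner}}\beta_\ell(a)\,S(\ell,\text{parent of }\ell),
\]
and require all inner partial derivatives to vanish at \(x=a\). This is a
triangular linear system for the \(\beta_\ell\), with nonzero diagonal at
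\(a^*\). Its solution lies in \(\Q(a)\), is regular at \(a^*\), and vanishes
there. Near \(a^*\) we have \(|\beta_\ell|<\beta/2\), so all weights are
positive and
\[
E_a\ge E^0+\frac\beta2\sum_{\{\ell,\ell'\}}S(\ell,\ell').
\]
With \eqref{eq:J}, this proves (i) and the second half of (iii).

The same bound gives uniform growth, so stability applies as \(a\to a^*\). It
yields the minimizing curve and the quadratic bound in (ii). Since
\(\delta=\theta-\log(a_{u_0}/a_{v_0})\), it also yields the first half of
(iii). The point \(a\) is critical and lies in the tube of convexity, so
\(\eta_a(0)=0\). Finally, the Taylor coefficients of \(E_a(\delta,\eta)\) at
the origin lie in \(\Q(a)\). Solving \(\partial_\eta E_a=0\) order by order
requires division only by the Hessian determinant in \(\eta\), which is nonzero
at \(a^*\).
\end{proof}

\begin{lemma}[Exact links]\label{lem:exact}
Let \(f\in\Q[\delta]\) have degree at most five. There is a link satisfying
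(i) and (ii), with \(U_a=f+O(\delta^6)\) and
\begin{equation}\label{eq:link}
E_a\ge f(\delta)-M\delta^6+c\osc(x/a)^6\qquad\text{on }\Omega^+.
\end{equation}
For \(f=0\) there is such a link with \(M=0\). We call it \emph{confining}.
\end{lemma}

\begin{proof}
The \emph{jet} of a link is the vector of Taylor coefficients of orders
\(0,\ldots,5\) of its potential. Properties (i) and (ii) are preserved by
combinations of links on the same terminals, provided the coefficients lie in
\(\Q(a)\) and are regular and positive at \(a^*\). Potentials combine linearly.

By Lemma~\ref{lem:approx}, we can fix seven links whose jets
\(j_0,\ldots,j_6\) at their centers are the vertices of a simplex in \(\R^6\)
with \(0\) in its interior. Choose small \(\mu_i^*>0\), with \(\mu_0^*\)
rational, such that \(\sum_i\mu_i^*j_i=0\). Choose \(V\in\mathcal V\) with
\(V=f+O(\theta^6)\), and a link with jet \(j\) that approximates \(V\). Solve
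\[
j(a)+\mu_0^*j_0(a)+\sum_{i=1}^6\mu_i(a)j_i(a)=f
\]
by Cramer's rule. As the approximation to \(V\) improves,
\(\mu_i(a^*)\to\mu_i^*\). So the coefficients can be kept positive and small,
and the combined link has jet exactly \(f\). The seven fixed links are bounded
below and have potentials bounded in \(C^6(I)\). Hence the combined link can
also be made to satisfy (iii) for any given \(\eps\).

For large \(\osc(x/a)\), exponential growth gives \eqref{eq:link} with
\(M=0\). Now let \(\osc(x/a)\) be bounded. If \(\delta\in I\), then
\(|U_a-V|\le\eps\delta^6\) and
\[
\osc(x/a)^6=O\bigl(\delta^6+|\eta-\eta_a(\delta)|^2\bigr),
\]
so \eqref{eq:link} follows from (ii). If \(\delta\notin I\), it is enough to
increase \(M\).

For \(f=0\), choose the \(V\) with \(P(t)=(t-1)^6\). Then \(m(V)>0\), and
\(V\ge c\delta^6\) on \(I\). For small \(\eps\) we get \(U_a\ge c\delta^6\) on
\(I\), and \(E_a\ge c\) on \(\Omega^+\cap\{\delta\notin I\}\). Thus \(M=0\)
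works in both cases.
\end{proof}

\subsection{Quartic Forms}

A link depends on only one difference of terminal coordinates. This is enough
to produce every quartic form.

\begin{lemma}[Quartic gadgets]\label{lem:block}
For every quartic form \(p\in\Q[\delta_1,\ldots,\delta_r]\) there is a gadget
with terminals \(t_0,\ldots,t_r\) such that
\[
E_a\ge c\osc(x)^2\ \text{ on }\Omega^-,\qquad
E_a\ge p(\delta)+c\osc(x/a)^6\ \text{ on }\Omega^+.
\]
Moreover, there is an analytic germ \(\eta_a(\delta)\) with \(\eta_a(0)=0\) and
\(E_a(\delta,\eta_a(\delta))=p(\delta)+O(|\delta|^6)\).
\end{lemma}

\begin{proof}
By polarization, \(p=\sum_kb_kL_k(\delta)^4\) with rational numbers \(b_k\) and
rational linear forms \(L_k\). For each \(k\), introduce a letter with center
value \(1\) and logarithmic coordinate \(z_k\). Put
\[
Q(\delta,z)=\sum_k\bigl((z_k-L_k(\delta))^2+b_kz_k^4\bigr).
\]
Then \(Q=p\) when all \(z_k=L_k(\delta)\). Since
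\(|z_k^4-L_k^4|\le4|z_k-L_k|\max\{|z_k|,|L_k|\}^3\), completing squares gives
\[
Q\ge p(\delta)-M|(\delta,z)|^6.
\]

By the identity \(2\alpha\beta=\alpha^2+\beta^2-(\alpha-\beta)^2\), the
polynomial \(Q\) is a sum of rational polynomials of degree at most four, each
in a difference of two of the coordinates \(0,\delta_i,z_k\). Attach the exact
link for each summand to the corresponding two letters, with \(t_0\)
corresponding to \(0\). Then join \(t_0\) to every other terminal, and to the
letter of every \(z_k\), by a large integer multiple of a confining link.

The confining links absorb all negative sixth-order errors, so summing (i) and
\eqref{eq:link} gives both inequalities. For the germ, set
\(z_k=L_k(\delta)\) and place the inner letters of each link on its minimizing
curve.
\end{proof}

\subsection{Removing Ties}

In a sorted cone, different occurrences of a letter are independent variables.
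We keep them close by inserting oscillating blocks. We then order them so that
a small separation has a positive first-order cost. For \(a\) with distinct
coordinates, put
\[
\Gamma_a=\{x\in\R_{>0}^X:\ x_\ell\le x_{\ell'}\text{ whenever }a_\ell<a_{\ell'}\}.
\]

\begin{lemma}[Tie removal]\label{lem:ties}
Fix \(c_0,M_0>0\), and let \(N\) be sufficiently large in terms of them. Let
\(W\) be a word of length \(N\) in which each letter \(\ell\) occurs in a
consecutive block \(\ell\ell\ell\ell\ell'\) with \(\ell'\ne\ell\). Let \(a\) be
a rational critical point of \(C_W\) with \(\osc(a)\le M_0\) and
\(|h(a_\ell,a_{\ell'})|\ge c_0/N\) for all \(\ell\ne\ell'\). Let
\(n\ge N^{53}\) and \(n\equiv N\pmod6\).

In time polynomial in \(n\) and the size of \(a\), one can compute a
permutation \(\sigma\) of \(\{1,\ldots,n\}\) with two properties.
\begin{enumerate}
\item[(a)] A face of \(K_\sigma\) is a copy of \(\Gamma_a\), and \(C_n=C_W\) on it.
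\item[(b)] If \(\eps\ge0\) and
\(C_W(x)+\eps\ge c_0\min\{\osc(x)^2,\osc(x/a)^6\}\) on \(\Gamma_a\), then
\(C_n\ge-\eps\) on \(K_\sigma\).
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The ordering.}
Write \(W=(\ell_1,\ldots,\ell_N)\), and let \(\psi_i\) be the value of
\(x_i\partial_iC_N\) at \((a_{\ell_1},\ldots,a_{\ell_N})\). Since \(a\) is
critical, the \(\psi_i\) sum to zero over the positions of each letter. At the
third position of \(\ell\ell\ell\ell\ell'\),
\begin{equation}\label{eq:force}
\psi_i=\frac{a_\ell}{a_\ell+a_{\ell'}}-\frac12=\frac12h(a_\ell,a_{\ell'}).
\end{equation}
List the positions of \(\ell\) by decreasing \(\psi_i\). The first value is
then at least \(c/N^2\), and the last is at most \(-c/N^2\). The partial sums
form a concave sequence, so every nonempty proper partial sum is at least
\(c/N^2\).

For each \(\ell\), insert in the middle of one run \(\ell\ell\ell\ell\) a block
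of \(6k_\ell\) new copies of \(\ell\), marked
\[
(\mathsf H,\mathsf H^+,\mathsf H,\mathsf L,\mathsf L^-,\mathsf L)^{k_\ell}.
\]
Choose \(k_\ell\ge8N^{51}+11\) so that the total length is \(n\). Order
positions with different letters according to \(a\). Order the positions of
one letter, from largest to smallest, as follows: the \(\mathsf H^+\), the
\(\mathsf H\), the original positions by decreasing \(\psi_i\), the
\(\mathsf L\), and the \(\mathsf L^-\). Remaining choices are arbitrary. This
defines \(\sigma\). Property (a) holds because we have only lengthened runs.

\emph{The cost of the inserted blocks.}
Let \(x\in K_\sigma\), and let \(x'\in\R^N\) be its restriction to the original
positions. Let \(s_\ell\) be the oscillation of \(x'\) on the positions of
\(\ell\), and put \(s=\max s_\ell\). We claim that
\begin{equation}\label{eq:pad}
C_n(x)\ge C_N(x')+N^{51}s^2.
\end{equation}
With \(r_i=x_i/x_{i+1}\) and \(\chi(r,r')=(r-1)(r'-1)/(r'+1)\), we have
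\[
2C_n=\sum_i\kappa(r_i)+\sum_i\chi(r_i,r_{i+1}).
\]
The number \(\mu=2r'/(1+r')\) lies between \(1\) and \(r'\). Therefore
\begin{equation}\label{eq:pair}
\kappa(r)+\kappa(r')+\chi(r,r')=\kappa(r\mu)+\kappa(r')-\kappa(\mu)\ge0.
\end{equation}

Insert the blocks one at a time. For the letter \(\ell\), write \(k=k_\ell\)
and \(\kappa_\ell=\kappa(e^{s_\ell})\). Let \(r,r',r''\) be the three ratios in
the original run. Their \(\kappa\)-values are at most \(\kappa_\ell\), and
\[
\chi(r,r'),\ \chi(r',r'')\le(e^{s_\ell}-1)(1-e^{-s_\ell})\le2\kappa_\ell.
\]
The insertion replaces \(r'\) by ratios \(\tau_0,\ldots,\tau_{6k}\). The
removed terms total at most \(5\kappa_\ell\).

Apply \eqref{eq:pair} to all pairs \((\tau_{3j+1},\tau_{3j+2})\). Apply it also
to \((r,\tau_0)\) and \((\tau_{6k},r'')\), which loses at most
\(2\kappa_\ell\). In every other new \(\chi\)-term, both ratios lie on the same
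side of \(1\), so the term is nonnegative. The \(k\) ratios \(\tau_{6j+3}\) are
at least \(e^{s_\ell}\), and their \(\kappa\)-terms have not been used. So the
insertion increases the Vasc sum by at least \((k-7)\kappa_\ell/2\). Since
\(\kappa_\ell\ge s_\ell^2/2\), this proves \eqref{eq:pad}.

\emph{Proof of (b).}
Suppose that \(C_N(x')+N^{51}s^2<-\eps\). Since \(C_N\ge-N\), we have
\(s\le N^{-25}\). Define \(\bar x\in\Gamma_a\) by giving each letter the least
value of \(x'\) on its positions, and put
\(e_i=\log(x_i'/\bar x_{\ell_i})\in[0,s]\). Each summand of
\[
C_N+N=\sum_i\frac{x_i+x_{i+2}}{x_{i+1}+x_{i+2}}
\]
changes by a factor of at most \(e^s\) between the two points. Hence
\(C_W(\bar x)+\eps\le(e^s-1)N\le2N^{-24}\). We now integrate along the segment
from \(\bar x\) to \(x'\) in logarithmic coordinates. There are two cases,
according to which term attains the minimum in the hypothesis at \(\bar x\).

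If it is \(\osc(\bar x/a)^6\), then \(\osc(\bar x/a)=O(N^{-4})\). Each
\(x_i\partial_iC_N\) is a fixed scale-invariant function of five consecutive
entries, so it equals \(\psi_i+O(N^{-4})\) on the segment. Summation by parts
within each letter gives \(\sum_ie_i\psi_i\ge cs/N^2\). Thus
\[
C_N(x')\ge C_W(\bar x)+csN^{-2}-O(sN^{-3})\ge-\eps,
\]
a contradiction.

If it is \(\omega^2\), where \(\omega=\osc(\bar x)\), then
\(\omega=O(N^{-12})\). The gradient of \(C_N\) vanishes at constant vectors, so
each \(x_i\partial_iC_N\) is \(O(\omega+s)\) on the segment. Thus
\[
C_N(x')+\eps\ge c_0\omega^2-O\bigl(Ns(\omega+s)\bigr)
\ge-O(N^2s^2)\ge-N^{51}s^2,
\]
again a contradiction. Now \eqref{eq:pad} gives (b).
\end{proof}

\section{Hardness Verification}

We first assemble many gadgets into one cone of polynomial dimension. We then
choose the quartic forms and deduce the three theorems.

\subsection{The Embedding}

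\begin{proposition}[Embedding quartics in a sorted cone]\label{prop:embed}
For every finite list \(\mathcal P\) of rational quartic forms there is a
constant \(d\) with the following property. Let \(p_0,\ldots,p_s\) be forms from
\(\mathcal P\), with their variables renamed, and let
\(\delta_1,\ldots,\delta_m\) be the variables that occur. Let \(n\ge(s+2)^d\).

In time polynomial in \(n\), one can compute a permutation \(\sigma\) of
\(\{1,\ldots,n\}\) and integers \(1\le\mu_0\le\mu_j\le(s+2)^d\) such that
\(p=\sum_j\mu_jp_j\) satisfies the following.
\begin{enumerate}
\item[(a)] There is an analytic germ \(x(\delta)\) at \(0\in\R^m\), with values
in the relative interior of one face of \(K_\sigma\), such that
\(C_n(x(\delta))=p(\delta)+O(|\delta|^6)\).
\item[(b)] If \(0\le\eps\le1/d\) and \(p(\delta)\ge-\eps|\delta|^4\) on
\(\R^m\), then \(C_n\ge-\eps\) on \(K_\sigma\).
\end{enumerate}
In particular, \(K_\sigma\) is valid if and only if \(p\ge0\) on \(\R^m\).
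\end{proposition}

\begin{proof}
For each member of \(\mathcal P\), fix a gadget from Lemma~\ref{lem:block} and
a rational box of admissible parameters around its center. Use the same
interval around \(1\) for all terminals. The words, rational functions and
boxes are finite data, and they are built into the algorithm. All constants
below depend only on these data.

Take one copy \(E^{(j)}\) for each \(p_j\), with terminals among
\(t_0,\ldots,t_m\) and with its own inner letters. The whole alphabet \(X\) has
\(O(s+1)\) letters. For a suitable integer \(\nu=O(\#X)\), choose a point \(a\)
in the boxes whose coordinates are distinct multiples of \(1/\nu\).

The weights of \(E^{(j)}_a\) are values of a fixed finite set of rational
functions. They are bounded and have a common denominator
\(d_j\le\nu^{O(1)}\). Put \(\mu_0=d_0\), and \(\mu_j=d_0d_j\) for \(j\ge1\).
Then
\[
F=\sum_j\mu_jE^{(j)}_a
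\]
is a sum of words with positive integer multiplicities and polynomial total
length.

Each of these words shares a consecutive pair with a spring. Two springs with
a common letter \(\ell\) share the pair \(\ell\ell\), and the springs connect
\(X\). Repeated splicing therefore gives a single word \(W\) with \(C_W=F\).
It contains a triple \(\ell\ell\ell'\), \(\ell'\ne\ell\), for every letter
\(\ell\). By lengthening runs we obtain the blocks required in
Lemma~\ref{lem:ties}, and a sufficiently large length \(N\equiv n\pmod6\). For
large \(d\) we have \(n\ge N^{53}\).

By Lemma~\ref{lem:block}, \(F(a)=0\) and \(F\ge p(\delta)\) near \(a\), so
\(a\) is a critical point. Also \(\osc(a)=O(1)\), and
\(|h(a_\ell,a_{\ell'})|\ge c/N\) for \(\ell\ne\ell'\). Let \(\sigma\) be given
by Lemma~\ref{lem:ties}. The germs of Lemma~\ref{lem:block} combine to a germ
through \(a\), which is interior to \(\Gamma_a\). This proves (a).

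The ordering of \(a\) gives \(\Gamma_a\subset\Omega\) for the list of all
frames. All the gadgets contain \(t_0\), so an oscillation over \(X\) is at
most twice the largest oscillation over one gadget. By \eqref{eq:dich} and
Lemma~\ref{lem:block}, each \(x\in\Gamma_a\) satisfies
\[
F\ge c\osc(x)^2\qquad\text{or}\qquad F\ge p(\delta)+c\omega^6,
\quad\text{where }\omega=\osc(x/a)\ge|\delta|.
\]
If \(\eps\le c/2\), then \(c\omega^6-\eps\omega^4\ge\frac c2\omega^6-\eps\).
So (b) follows from Lemma~\ref{lem:ties}(b).

Finally, if \(p\ge0\), apply (b) with \(\eps=0\). If \(p(\delta)<0\), then (a)
gives \(C_n(x(\tau\delta))<0\) for small \(\tau>0\).
\end{proof}

\subsection{Encoding Real Equations}

The weights \(\mu_j\) are produced by the construction, so the encoding must
work for all of them. We use two published results.

An \emph{ETR-INV system} is a list of equations of the forms \(w_i=1\),
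\(w_i+w_j=w_l\) and \(w_iw_j=1\). Deciding whether it has a solution in
\([1/2,2]^m\) is \(\exists\R\)-complete \cite{AAM}.

Let an integer polynomial in \(m\ge2\) variables have degree at most four and
coefficients of absolute value at most \(H\), where \(H\ge6m\). If its minimum
on \([1/2,2]^m\) is positive, then that minimum is at least
\((16H4^m)^{-m8^m}\). This is a special case of \cite[Theorem~1]{JPT}.

Given an ETR-INV system and an integer \(k\ge1\), let \(q_1,\ldots,q_s\) be the
following quadratic forms. The \emph{chain forms} are
\[
t(8z_0-t),\qquad tz_{j+1}-z_j^2\quad(0\le j<k),\qquad 64z_k^2+v^2-t^2.
\]
For each variable \(w_i\) we take \((2w_i-t)(w_i-2t)+v_i^2\). For each equation
we take, according to its type,
\[
t(w_i-t),\qquad t(w_i+w_j-w_l),\qquad\text{or}\qquad w_iw_j-t^2.
\]

\begin{lemma}[Weighted quartic encoding]\label{lem:quartic}
Let \(0<\mu_0\le\mu_j\) and \(p=\sum_{j\ge1}\mu_jq_j^2-\mu_0z_k^4\). At every
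point where \(p<0\) we have \(|z_k|\le2^{-2^k}|t|\). If the system is solvable,
then \(p\) takes a negative value. The converse holds when \(k\) is at least a
suitable absolute constant times the size of the system.
\end{lemma}

\begin{proof}
Given a solution, take \(t=1\) and \(z_j=8^{-2^j}\). We can choose real \(v\)
and \(v_i\) so that all \(q_j\) vanish. Then \(p<0\).

Now suppose \(p<0\), and put \(\zeta=|z_k|>0\). Then \(|q_j|<\zeta^2\) for all
\(j\). The last chain form gives \(63\zeta^2<t^2\). So we may scale to \(t=1\),
and then \(\zeta<1/7\). The other chain forms give
\[
|z_0|\le\tfrac14,\qquad |z_{j+1}|\le z_j^2+\zeta^2.
\]
If \(|z_j|<\zeta\) for some \(j<k\), then \(|z_{j+1}|\le2\zeta^2<\zeta\), and
induction gives \(|z_k|<\zeta\), which is false. So \(|z_j|\ge\zeta\) for all
\(j\), and \(2|z_{j+1}|\le(2|z_j|)^2\). This proves \(\zeta\le2^{-2^k}\).

Next, \((2w_i-1)(w_i-2)<\zeta^2\) shows that \(w_i\) is within \(\zeta^2/3\) of
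\([1/2,2]\). Move each \(w_i\) to the nearest point of that interval. Every
equation then has error at most \(3\zeta^2\). The sum of the squared errors is
an integer polynomial of degree at most four. For \(k\) as in the statement,
its value is below the bound quoted from \cite{JPT}. Its minimum on the box is
therefore zero, and the system is solvable.
\end{proof}

Up to renaming variables, the forms \(p_0=-z_k^4\) and \(p_j=q_j^2\) come from
one finite list \(\mathcal P_0\). We include in it the variants that arise when
indices in an equation coincide.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The polynomial \(D_nC_n\) is a sum of \(n\) products of \(n\) linear forms. So
validity is expressed by a universal sentence of polynomial length, and the
problem lies in \(\forall\R\).

Given an ETR-INV system, choose \(k\) as in Lemma~\ref{lem:quartic}. Apply
Proposition~\ref{prop:embed} with the list \(\mathcal P_0\), taking the least
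admissible \(n\) of the required parity. The resulting cone is valid exactly
when \(p\ge0\), that is, exactly when the system has no solution. The
construction takes polynomial time, so the problem is \(\forall\R\)-hard.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:uncond} and~\ref{thm:shapiro}}

\begin{proof}[Proof of Theorem~\ref{thm:uncond}]
(a) The form
\[
p_0=\delta_1^2\delta_2^2+\delta_2^2\delta_3^2+\delta_3^2\delta_1^2
+\delta_4^4-4\delta_1\delta_2\delta_3\delta_4
\]
is nonnegative and is not a sum of squares of polynomials \cite{CL}. For every
large \(n\), Proposition~\ref{prop:embed} with \(s=0\) gives a valid cone and a
germ with \(C_n(x(\delta))=\mu_0p_0(\delta)+O(|\delta|^6)\).

The germ stays in the relative interior of one face. So each gap coordinate
either vanishes identically on it or is positive at \(\delta=0\). Every
monomial \(y^\alpha\) is thus the square of an analytic germ. Also \(GD_n\) is
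positive at \(\delta=0\). An identity \eqref{eq:cert} would therefore write
\(C_n(x(\delta))\) as a sum of squares of analytic germs. The terms of lowest
degree cannot cancel, so they would write \(p_0\) as a sum of squares of
quadratic forms. This is a contradiction.

(b) Apply Lemma~\ref{lem:quartic} to the empty system, so that only the chain
forms occur. Take \(k=\lceil n^c\rceil\), with \(c\) small enough for
Proposition~\ref{prop:embed} to apply. The form \(p\) takes negative values, so
the cone is not valid. Wherever \(p<0\), we have
\[
p\ge-\mu_0z_k^4\ge-\mu_016^{-2^k}t^4.
\]
Since \(\mu_0\le k^{O(1)}\), Proposition~\ref{prop:embed}(b) applies with
\(\eps=2^{-2^k}\) for large \(n\). This gives the bound on the infimum.
At an integer counterexample, \(D_nC_n\) is a negative integer. Hence
\((2\max_ix_i)^n\ge D_n\ge2^{2^k}\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shapiro}]
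The analogue of \eqref{eq:split} is
\[
\widetilde C_n=\sum_i\kappa(b_i/b_{i+1})-\frac12\sum_ih(x_i,x_{i+1})
=\frac12C_n+\frac12\sum_i\kappa(b_i/b_{i+1}).
\]
Splicing, lengthening and the bound \(\widetilde C_N\ge-N\) hold as before. The
word \(uuvv\) gives the same spring. Lemma~\ref{lem:slow} holds with \(T/2\) in
place of \(T\), so we double the weights of the words \(W_k\). Lemmas
\ref{lem:approx}--\ref{lem:block} are then unchanged.

In Lemma~\ref{lem:ties}, formula \eqref{eq:force} is the same, and the gradient
still vanishes at constant vectors. The summands of \(\widetilde C_N+N\) again
change by a factor of at most \(e^s\). An inserted block removes two terms
\(\kappa(b_i/b_{i+1})\), each at most \(\kappa_\ell\), and adds nonnegative
ones. By the last display, it increases \(\widetilde C\) by at least
\[
\frac{k_\ell-11}4\,\kappa_\ell\ge N^{51}s_\ell^2.
\]
So \eqref{eq:pad} holds for \(\widetilde C\), and the remaining arguments apply
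without change.
\end{proof}

\section{Limitations}

The gadgets come from compactness arguments. We have not computed the exponent
\(d\) or the first dimension covered by Theorem~\ref{thm:uncond}, and the
results say nothing about which leaf types are needed for \(n=9\) or \(n=11\).
Theorem~\ref{thm:uncond}(a) concerns certificates on an undivided cone, with a
multiplier positive on the whole gap domain. It does not exclude proofs that
subdivide the cone or use a multiplier with zeros.

\end{document}
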